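\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\TT}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\II}{\mathbb I}
\newcommand{\Pl}{\mathrm{Pl}}
\newcommand{\Bel}{\mathrm{Bel}}
\newcommand{\mle}{\widehat\theta}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
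\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}

\title{\Large Exactly Calibrated Samplers for Stitched IM Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
Sampling algorithms for possibilistic inferential models (IMs) report a stitched contour, which ranks the likelihood of a parameter among draws from a data-dependent sampler. Stitching is fast, but it gives up the finite-sample validity that motivates IMs. We show that better training does not restore validity: under mild conditions, a sampler that meets the usual target exactly still undercovers. We then show that a different target does restore it. In every smooth regular model with continuous data, and on every compact parameter set, there is a sampler whose stitched contour is exactly uniform under each parameter value. Consequently, level sets of the likelihood, cut at a nonrandomized height computed from the likelihood function, can be exact confidence regions at all levels at once. No pivot or group structure is needed, and in the two-parameter gamma model two observations suffice. Moreover, every smooth, approximately calibrated sampler is close to an exactly calibrated one, so exactness is compatible with asymptotic efficiency. For a fixed number of draws and all sufficiently large samples, we also construct a smooth radial transport whose Monte Carlo output is exactly valid. This is a parameter-space counterpart of the exact Monte Carlo test.
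\end{abstract}

\section{Introduction}

Can we draw parameters instead of datasets and still obtain exact frequentist inference? Drawing datasets is known to work. To test a value $\theta$, we simulate $19$ datasets from $P_\theta$ and reject if the observed one is the most extreme, which has level exactly $5\%$ \citep{dwass1957,barnard1963}. But the simulation has to be repeated for every $\theta$. It would be much more convenient to draw $19$ \emph{parameters} once, given the data, and to reject every $\theta$ whose likelihood falls below all of theirs. Exchangeability no longer helps, because the true parameter is fixed while the draws are random.

This second procedure is now the main way to compute possibilistic inferential models (IMs). An IM summarizes the data by the contour $\pi_z(\theta)$, the exact likelihood ratio p-value of $\theta$. Its validity holds simultaneously over all hypotheses, including those chosen after looking at the data \citep{cella2023}. Because $\pi_z$ is expensive, \citet{martin2025efficient} replaces it by the \emph{stitched contour}, the probability that a draw from a sampler $Q_z$ has likelihood no larger than that of $\theta$. He aims $Q_z$ at an inner credal distribution of $\pi_z$. \citet{kim2026} represent these distributions by radial transports and learn one transport for all datasets with a neural network. They check the calibration of the result by simulation.

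There is a structural reason to doubt that such an algorithm can be exactly calibrated. Whatever the sampler, the cuts of a stitched contour are level sets of the likelihood. The cuts of $\pi_z$ usually are not, because the critical value of the likelihood ratio test changes with $\theta$. Stitching thus raises a classical question \citep{hudson1971,cox1974}: can a region of the form $\{\theta:L_z(\theta)\ge c(z)\}$ have exactly the nominal coverage at every $\theta$? A single function of the data would have to solve a continuum of nonlinear equations.

We show that it can. Theorem~\ref{thm:exact} gives, in any smooth regular model with continuous data, a sampler whose stitched contour is exactly uniform under every $\theta$ in a prescribed compact set. The sample only has to be large enough for each such $\theta$ to arise as a nondegenerate maximum likelihood estimate (MLE). The same theorem places an exact sampler near every smooth sampler with small calibration error, with a bound that is uniform in $n$. In particular, exact stitched contours can be chosen to converge to the IM contour. This sampler is only measurable in the data. Theorem~\ref{thm:smooth} shows that, when the number $M$ of draws is fixed and $n$ is large, a smooth radial transport makes the likelihood rank of the true parameter among the draws exactly uniform. The usual target has to be changed for this purpose, as Proposition~\ref{prop:under} shows.

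Earlier exactness results for stitching require the IM contour to be a monotone function of the rank \citep[Theorem~2]{martin2025no}. For the likelihood rank, this holds when the likelihood ratio is a pivot. The same condition appears in the calibrated bootstrap of \citet{jiang2024}. Without it, the known guarantees for likelihood level sets are asymptotic. Bartlett correction gives coverage error $O(n^{-2})$ \citep{bnhall1988}, each bootstrap iteration gains a further power of $n$ \citep{beran1987,hallmartin1988}, and probability matching priors remove terms of a given order \citep{sweeting2001,datta2004}. \citet{raner2026} notes that a contour ranked by a fiducial density need not be valid, and repairs it by changing the ordering of the parameters. We keep the likelihood ordering. To our knowledge, exact calibration under this constraint has not been established for a general class of models.

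Our proofs borrow three ideas. We correct errors at successively finer scales, in the manner of \citet{nash1956}, using kernels with vanishing moments as in the reproducing formula of \citet{calderon1964}. We remove randomization by splitting a nonatomic sample space, following \citet{dww1951} and the approximate infinite-dimensional version of \citet{uhl1969}. We alternate these two steps, as in convex integration \citep{muller2003}. The outcome is similar in spirit to the measurable exact solutions of the Behrens--Fisher problem \citep{linnik1968}. Like those, ours are existence results, and we do not give a training algorithm.

Section~\ref{sec:im} recalls IMs and stitching and outlines the construction. Section~\ref{sec:main} states the main results, and Section~\ref{sec:probe} applies them to hypothesis probing. Section~\ref{sec:discuss} discusses their limits. The proofs are collected in Appendix~\ref{sec:proof}.

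\section{Possibilistic IMs and Stitching}\label{sec:im}

\subsection{The Contour and Its Validity}

Let $Z=(X_1,\dots,X_n)$ be an i.i.d.\ sample from a density $p_\theta$, where $\theta\in\TT\subseteq\R^d$, and let $P_\theta$ be its law. Write $L_z$ for the likelihood, $\ell_z=\log L_z$, and
\[
R(z,\theta)=\frac{L_z(\theta)}{\sup_\vartheta L_z(\vartheta)},\qquad W(z,\theta)=-2\log R(z,\theta).
\]
Let $\Gamma_\theta(w)=P_\theta\{W(Z,\theta)\le w\}$, and let $\Gamma$ be the $\chi^2_d$ distribution function. The IM contour is
\[
\pi_z(\theta)=P_\theta\{R(Z,\theta)\le R(z,\theta)\}.
\]
It is valid, meaning that $P_\theta\{\pi_Z(\theta)\le\alpha\}\le\alpha$ for all $\theta$ and $\alpha$. A hypothesis $H\subseteq\TT$ has plausibility $\Pl_z(H)=\sup_{H}\pi_z$ and belief $\Bel_z(H)=1-\Pl_z(H^c)$. One rejects $H$ if $\Pl_z(H)\le\alpha$ and accepts it if $\Bel_z(H)\ge1-\alpha$.

\subsection{The Stitched Contour}

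A \emph{sampler} is a Markov kernel $z\mapsto Q_z$ into $\TT$. Its stitched contour, and the Monte Carlo version based on independent draws $\Theta_1,\dots,\Theta_M\sim Q_z$, are
\begin{equation}\label{eq:stitch}
\rho_z(\theta)=Q_z\{L_z(\Theta)\le L_z(\theta)\},\qquad
\widehat\rho_{z,M}(\theta)=\frac{1+\sum_{j=1}^M\II\{L_z(\Theta_j)\le L_z(\theta)\}}{M+1}.
\end{equation}
The added $1$ is the usual convention for Monte Carlo p-values. Neither quantity requires simulated data. The target of \citet{martin2025efficient} and \citet{kim2026} is an \emph{inner credal distribution}, that is, a solution of
\begin{equation}\label{eq:inner}
Q_z\{\pi_z(\Theta)\le\alpha\}=\alpha,\qquad\alpha\in[0,1].
\end{equation}
This equation concerns $\pi_z$, whereas the contour that is reported is $\rho_z$. We therefore impose calibration on $\rho_z$ directly.

\begin{definition}[Exact calibration]
The \emph{calibration error} of a sampler on $K\subseteq\TT$ is
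\[
\sup_{\theta\in K}\ \sup_{\alpha\in[0,1]}\bigl|P_\theta\{\rho_Z(\theta)\le\alpha\}-\alpha\bigr|.
\]
The sampler is \emph{exactly calibrated} on $K$ if this error is zero.
\end{definition}

\subsection{Our Approach: Correcting the Radial Law}\label{sec:approach}

The stitched contour depends on the sampler only through its \emph{radial law}
\[
G(z,w)=Q_z\{W(z,\Theta)\le w\},\qquad w\ge0 .
\]
If $G(z,\cdot)$ is continuous on $[0,\infty)$, then
\begin{equation}\label{eq:rhoG}
\rho_z(\theta)=1-G\{z,W(z,\theta)\}\ \text{ if }W(z,\theta)>0,\qquad \rho_z(\theta)=1\ \text{ otherwise}.
\end{equation}
Conversely, suppose that $\TT$ is open and that the likelihood is continuous with compact upper level sets. Let $\mle=\mle(z)$ be the lexicographically first MLE. Let $G$ be measurable, and continuous and nondecreasing in $w$ with values in $[0,1]$ and limit $1$. For $0<\lVert u\rVert<1$, define
\begin{equation}\label{eq:ray}
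T(u,z)=\mle+t\,\frac{u}{\lVert u\rVert},\qquad
t=\min\Bigl\{t'\ge0:\ G\bigl\{z,W(z,\mle+t'u/\lVert u\rVert)\bigr\}\ge\lVert u\rVert\Bigr\}.
\end{equation}
Then $W\{z,T(u,z)\}$ is the $\lVert u\rVert$-quantile of $G(z,\cdot)$. If $U$ has uniform radius and independent uniform direction, as in \citet{kim2026}, then $T(U,z)$ has radial law $G$. Our task is thus to find such a $G$ for which $G\{Z,W(Z,\theta)\}$ is uniform under every $P_\theta$.

The useful freedom lies near $w=0$. The set $\{\theta:W(z,\theta)\le s^2\}$ is nearly an ellipsoid of radius of order $s/\sqrt n$ around the MLE. Suppose that we perturb $G$ for $w\le s^2$ with an amplitude $f(\mle)$. As a function of $\theta$, the effect on calibration is close to a convolution of $f$ with a kernel of width $s/\sqrt n$. Since $s$ is ours to choose, we can resolve features much finer than the standard error of the MLE. Each correction cancels most of the current error, and the next one acts at a smaller scale.

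To correct a level such as $\alpha=0.05$ in this way, the $\alpha$-cut must be small with some small probability. We therefore begin with a randomized radial law. After each correction we let the data make most of the random choices, and retain just enough randomness for the remaining corrections. The error and the randomization both vanish in the limit.

\section{Exactly Calibrated Samplers}\label{sec:main}

In this section we first show that the target \eqref{eq:inner} does not give validity. We then give a sampler that is exact at all levels, and a smooth one that is exact for a fixed number of draws.

\subsection{Exact Calibration at All Levels}

In the first result, the sample space and $\TT$ may be any Borel subsets of Euclidean spaces, so $\TT$ may be a box. Boundaries are taken relative to these sets.

\begin{proposition}[Undercoverage at the inner credal target]\label{prop:under}
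Suppose that $W$ is continuous and that $\Gamma_\theta(w)$ is continuous on $\TT\times(0,\infty)$. Fix $w>0$, let $\theta^*$ minimize $\theta\mapsto\Gamma_\theta(w)$, and set $\alpha=1-\Gamma_{\theta^*}(w)$. If $Q_z\{\pi_z(\Theta)\le\alpha\}\le\alpha$ for every $z$, then
\[
P_{\theta^*}\{\rho_Z(\theta^*)\le\alpha\}\ge\alpha .
\]
The inequality is strict if, in addition,
\begin{enumerate}[(a)]
\item $z\mapsto Q_z$ is weakly continuous, and $P_{\theta^*}$ and all $Q_z$ have full support; and
\item there are $z_0\in\partial\{z:W(z,\theta^*)<w\}$ and $\theta'\in\partial\{\theta:W(z_0,\theta)<w\}$ with $\Gamma_{\theta'}(w)>\Gamma_{\theta^*}(w)$.
\end{enumerate}
\end{proposition}

See Appendix~\ref{app:under} for the proof. Condition (a) describes an amortized sampler that is continuous in the data and spreads its mass over the parameter space. If the minimizer is unique, (b) only asks that the likelihood set in question have a boundary point other than $\theta^*$. Uniqueness is not necessary. For $Z\sim N(\theta,1)$ with $\TT=[-5,5]$ and $\alpha=0.05$, condition (b) holds with $\theta^*=0$, $z_0=\sqrt w\approx1.96$ and $\theta'=2\sqrt w$. In such cases, solving \eqref{eq:inner} without any error produces an invalid contour.

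The remaining results use the following regularity conditions.

\begin{assumption}\label{as:reg}
The set $\TT\subseteq\R^d$ is open, $d\ge1$, and each $p_\theta$ is a positive Lebesgue density on a fixed connected open subset $\mathcal X$ of a Euclidean space. For every compact $K\subset\TT$:
\begin{enumerate}[(i)]
\item $\log p_\theta(x)$ is $C^\infty$ in $(x,\theta)$. For $|\beta|\ge1$, each moment of $\sup_{\vartheta\in K}|\partial_\vartheta^\beta\log p_\vartheta(X_1)|$ under $P_\theta$ is bounded over $\theta\in K$. The Fisher information $I(\theta)$ is positive definite, and the score $\nabla_\theta\log p_\theta(X_1)$ has no atoms.
\item For every $r>0$, $\ \sup_{\theta\in K}P_\theta\{\sup_{\lVert\vartheta-\theta\rVert\ge r}\ell_Z(\vartheta)\ge\ell_Z(\theta)-1\}\to0$ as $n\to\infty$.
\item Let $\cZ_n$ be the open set of datasets having a compact neighborhood $\mathcal N$ such that $\{(z,\theta)\in \mathcal N\times\TT:\ell_z(\theta)\ge c\}$ is compact for every $c\in\R$. Then $\cZ_n$ has probability one for all large $n$.
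\end{enumerate}
\end{assumption}

Part (ii) is the conclusion of Wald's consistency argument, and (iii) says that the likelihood vanishes at the edge of $\TT$. We take $\cZ_n$ as the sample space.

Call $z\in\cZ_n$ \emph{regular} if its MLE is unique, the Hessian of $\ell_z$ is nonsingular there, and $z'\mapsto\nabla\ell_{z'}\{\mle(z)\}$ has a surjective derivative at $z$. By the implicit function theorem, the regular datasets form an open set $\cR_n$ on which $\mle$ is a smooth submersion. We say that $n$ is \emph{admissible} for $K$ if $\cZ_n$ has probability one and every point of $K$ is the MLE of some regular dataset.

\begin{definition}[Smooth sampler]
Let $B\ge1$. A sampler is \emph{$B$-smooth} if its radial law $G(z,\cdot)$ is continuous on $[0,\infty)$ and, wherever $G>0$, has $d+4$ continuous derivatives satisfying $|\partial_w^jG|\le(B/G^2)^j$ for $1\le j\le d+4$.
\end{definition}

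No regularity in $z$ is required. The factor $G^{-2}$ accommodates the singularity of $\Gamma$ at zero when $d$ is odd. Thus the radial law $\Gamma(w)$ is $B$-smooth for some $B$. So is a Bartlett-corrected law $\Gamma\{w/c(z)\}$, if $c$ is bounded away from $0$ and $\infty$.

\begin{theorem}\label{thm:exact}
Let Assumption~\ref{as:reg} hold, let $K\subset\TT$ be compact, and let $K'\subset\TT$ be a compact neighborhood of $K$. All sufficiently large $n$ are admissible for $K$. There is a constant $C$, depending only on the model, $K$ and $K'$, such that the following hold for every admissible $n$.
\begin{enumerate}[(i)]
\item There is a sampler, depending on $z$ only through the relative likelihood $R(z,\cdot)$, for which
\[
P_\theta\{\rho_Z(\theta)\le\alpha\}=\alpha\qquad\text{for all }\theta\in K\text{ and }\alpha\in[0,1].
\]
\item Let $Q^0$ be any $B$-smooth sampler, with stitched contour $\rho^0$ and calibration error $\delta$ on $K'$. Put $\Delta=CB\delta^{a}$, where $a=1/\{(d+4)(3d+11)\}$. There is a sampler that is exactly calibrated on $K$ and satisfies
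\[
\sup_{\theta\in K}P_\theta\Bigl\{\sup_{\vartheta\in K}\bigl|\rho_Z(\vartheta)-\rho^0_Z(\vartheta)\bigr|>\Delta\Bigr\}\le\Delta .
\]
It depends on $z$ only through $R(z,\cdot)$ if $Q^0$ does.
\end{enumerate}
In both cases, the sampler has the form \eqref{eq:ray} with a radial law that is continuous in $w$.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. Part (i) can be stated without samplers. By \eqref{eq:rhoG}, the cut $\{\theta:\rho_z(\theta)\ge\alpha\}$ equals $\{\theta:W(z,\theta)\le c_\alpha(z)\}$ for a finite statistic $c_\alpha(z)\ge0$ that is nonincreasing in $\alpha$. Hence
\begin{equation}\label{eq:regions}
P_\theta\{W(Z,\theta)\le c_\alpha(Z)\}=1-\alpha\qquad\text{for all }\theta\in K\text{ and }\alpha\in(0,1).
\end{equation}
These are nested, nonempty, nonrandomized likelihood level sets with exact coverage. They are functions of the minimal sufficient statistic, so the rest of the data is not being used as a random seed. This remains true when that statistic is complete, although completeness prevents a randomized test from being replaced by a nonrandomized function of the statistic with the same power function.

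Part (i) alone says nothing about the size of the regions. That is the role of part (ii). By Wilks' theorem, which holds uniformly on $K'$ (see \eqref{eq:wilks}), the radial law $\Gamma$ has calibration error tending to zero. Its contour is also uniformly close to $\pi_z$ on $K$. Taking it as $Q^0$ gives the following.

\begin{corollary}[Efficiency]\label{cor:eff}
Under Assumption~\ref{as:reg}, samplers can be chosen that are exactly calibrated on $K$ for every admissible $n$ and satisfy $\sup_{\vartheta\in K}|\rho_Z(\vartheta)-\pi_Z(\vartheta)|\to0$ in $P_\theta$-probability, uniformly in $\theta\in K$.
\end{corollary}

Part (ii) also applies to higher-order corrections. If these give smooth samplers with bounded $B$ and calibration error $O(n^{-r})$, then the remaining error can be removed entirely by a change of order $n^{-ar}$, outside an event whose probability has the same order.

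\subsection{Smooth Radial Transport for a Fixed Number of Draws}

An implementation reports $\widehat\rho_{z,M}$ rather than $\rho_z$. Given $Z$, the sum in \eqref{eq:stitch} is binomial with success probability $\rho_Z(\theta)$. Its law therefore depends only on the first $M$ moments of $\rho_Z(\theta)$. If these are the moments of $\Unif(0,1)$, the sum is uniform on $\{0,\dots,M\}$, that is,
\begin{equation}\label{eq:rank}
P_\theta\Bigl\{\widehat\rho_{Z,M}(\theta)\le\frac{j}{M+1}\Bigr\}=\frac{j}{M+1},\qquad j=1,\dots,M+1,
\end{equation}
where the probability includes the draws. The samplers in Theorem~\ref{thm:exact} satisfy \eqref{eq:rank} on $K$ for every $M$. When a single $M$ is of interest, a much more regular sampler is available.

\begin{theorem}\label{thm:smooth}
Let Assumption~\ref{as:reg} hold, and fix a compact $K\subset\TT$, an integer $M\ge1$ and $\varepsilon>0$. Let $c_n$ be any $C^\infty$ functions on $\cZ_n$ with $\sup_z|c_n(z)-1|\to0$. For all sufficiently large $n$, there is a radial law $G$ with the following properties.
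\begin{enumerate}[(i)]
\item $G$ is $C^\infty$ on $\cZ_n\times(0,\infty)$, with $\partial_wG>0$ and $G(z,0+)=G(z,0)=0$.
\item $G(z,w)=\Gamma\{w/c_n(z)\}$ for every $z$ and every $w\ge\varepsilon$.
\item Every sampler with radial law $G$ satisfies \eqref{eq:rank} for every $\theta\in K$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:smooth}. By (i), the map \eqref{eq:ray} satisfies $\rho_z\{T(u,z)\}=1-\lVert u\rVert$. It is thus an inner radial transport in the sense of \citet{kim2026}, but for its own stitched contour instead of $\pi_z$. If $\TT$ is convex and the log-likelihood has a negative definite Hessian, the implicit function theorem makes $T$ smooth in $(u,z)$ for $0<\lVert u\rVert<1$. By (iii), the distribution within each shell is free, so it may still be chosen by maximum entropy.

By (ii), the contour coincides with the Wilks contour, or with a Bartlett-corrected one, outside an arbitrarily small central region. There is no exceptional event here: $|\rho_z(\theta)-\pi_z(\theta)|\le\Gamma(2\varepsilon)+o(1)$ uniformly over all $z$ and all $\theta\in K$. With $M=19$, the theorem makes the procedure in the opening paragraph an exact $5\%$ test of every $\theta\in K$.

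\begin{remark}[Keeping the draws inside a box]
Our samplers may leave $K$. If $K$ is connected, each draw can be replaced by a point of $K$ whose likelihood is as close as possible to its own. On $K$, this changes the contours \eqref{eq:stitch} only at maximizers of $L_z$ over $K$, where it raises them to $1$. A given interior point is such a maximizer with probability zero, since the score has no atoms. The modified sampler is therefore exact in the interior of $K$ and valid on its boundary.
\end{remark}

\paragraph{Example 1.} Consider the gamma model with unknown shape and rate, used by \citet{martin2025efficient} and \citet{kim2026}. The law of $W$ depends on the shape. Assumption~\ref{as:reg} holds, with (ii) following from concavity of the log-likelihood. For $n\ge2$, every dataset whose observations are not all equal is regular, and every parameter value is the MLE of such a dataset. So \eqref{eq:regions} holds for every compact $K$ and every $n\ge2$.

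Next, let $X_i\sim N(\mu(\theta),\Sigma)$ with $\Sigma$ known and positive definite, where $\mu$ is a proper smooth embedding. This covers the S-shear model of \citet{kim2026} as well as curved regression surfaces. Assumption~\ref{as:reg} follows from the explicit quadratic form of $\ell_z$ in $\mu(\theta)$. The dataset $(\mu(\theta),\dots,\mu(\theta))$ is regular with MLE $\theta$, so every $n\ge1$ is admissible.

\section{Hypothesis Probing with an Exact Sampler}\label{sec:probe}

The purpose of a fast sampler is to let the analyst examine many hypotheses after seeing the data. Write $\widehat\Pl_z(H)=\sup_{\theta\in H}\widehat\rho_{z,M}(\theta)$ and $\widehat\Bel_z(H)=1-\widehat\Pl_z(H^c)$.

\begin{corollary}[Uniform validity of the Monte Carlo output]\label{cor:probe}
Take a sampler from Theorem~\ref{thm:exact} or Theorem~\ref{thm:smooth}, and let $\alpha\in(0,1)$ be a multiple of $1/(M+1)$. For every $\theta\in K$,
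\[
P_\theta\bigl\{\widehat\Pl_Z(H)\le\alpha\text{ for some }H\ni\theta,\ \text{ or }\ \widehat\Bel_Z(H)\ge1-\alpha\text{ for some }H\not\ni\theta\bigr\}=\alpha .
\]
\end{corollary}

Indeed, the event equals $\{\widehat\rho_{Z,M}(\theta)\le\alpha\}$, so the claim is \eqref{eq:rank}. The guarantee applies to the numbers actually reported, Monte Carlo error included. For a compact $H$, computing $\widehat\Pl_z(H)$ requires one maximization of the likelihood over $H$ and a comparison with $M$ stored values. For a concave log-likelihood and a convex $H$, this is a convex program.

\section{Concluding Remarks}\label{sec:discuss}

Stitching forces the reported contour to follow the likelihood ordering, and we have shown that this restriction is compatible with exact calibration and asymptotic efficiency. What fails is the inner credal target. This suggests training amortized samplers on the uniformity of $\rho_Z(\theta)$ given $\theta$. That criterion involves only likelihood comparisons, so it needs neither contour labels nor MLEs, and Theorem~\ref{thm:exact} shows that it can be met exactly.

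Several limitations remain. The sampler of Theorem~\ref{thm:exact} oscillates rapidly in the data, and its regions can be poor on the exceptional event. The exponent $a$ has not been optimized, and for small $n$ the bound $\Delta$ may exceed one, in which case we obtain exactness without any efficiency guarantee. The sample size required by Theorem~\ref{thm:smooth} depends on $M$ and may be very large. We have not treated noncompact $K$, censored data, or marginal inference with nuisance parameters. Some continuity of the data is necessary for Theorem~\ref{thm:exact}, because a function of discrete data cannot be uniform. Finally, we do not know whether one radial law can be both smooth in the sufficient statistic and exact at all levels.

\begin{thebibliography}{99}\small

\bibitem[Barnard(1963)]{barnard1963}
Barnard, G.~A. (1963). Discussion of ``The spectral analysis of point processes'' by M.~S. Bartlett. \emph{J. Roy. Statist. Soc. B} 25, 294.

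\bibitem[Barndorff-Nielsen and Hall(1988)]{bnhall1988}
Barndorff-Nielsen, O.~E. and P.~Hall (1988). On the level-error after Bartlett adjustment of the likelihood ratio statistic. \emph{Biometrika} 75, 374--378.

\bibitem[Beran(1987)]{beran1987}
Beran, R. (1987). Prepivoting to reduce level error of confidence sets. \emph{Biometrika} 74, 457--468.

\bibitem[Calder\'on(1964)]{calderon1964}
Calder\'on, A.~P. (1964). Intermediate spaces and interpolation, the complex method. \emph{Studia Math.} 24, 113--190.

\bibitem[Cella and Martin(2023)]{cella2023}
Cella, L. and R.~Martin (2023). Possibility-theoretic statistical inference offers performance and probativeness assurances. arXiv:2304.05740.

\bibitem[Cox and Hinkley(1974)]{cox1974}
Cox, D.~R. and D.~V. Hinkley (1974). \emph{Theoretical Statistics}. Chapman and Hall.

\bibitem[Datta and Mukerjee(2004)]{datta2004}
Datta, G.~S. and R.~Mukerjee (2004). \emph{Probability Matching Priors: Higher Order Asymptotics}. Springer.

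\bibitem[Dvoretzky et~al.(1951)]{dww1951}
Dvoretzky, A., A.~Wald, and J.~Wolfowitz (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. \emph{Ann. Math. Statist.} 22, 1--21.

\bibitem[Dwass(1957)]{dwass1957}
Dwass, M. (1957). Modified randomization tests for nonparametric hypotheses. \emph{Ann. Math. Statist.} 28, 181--187.

\bibitem[Hall and Martin(1988)]{hallmartin1988}
Hall, P. and M.~A. Martin (1988). On bootstrap resampling and iteration. \emph{Biometrika} 75, 661--671.

\bibitem[Hudson(1971)]{hudson1971}
Hudson, D.~J. (1971). Interval estimation from the likelihood function. \emph{J. Roy. Statist. Soc. B} 33, 256--262.

\bibitem[Jiang et~al.(2024)]{jiang2024}
Jiang, Y., C.~Liu, and H.~Zhang (2024). Finite sample valid inference via calibrated bootstrap. arXiv:2408.16763.

\bibitem[Kim and Zhai(2026)]{kim2026}
Kim, J. and P.~S. Zhai (2026). Possibilistic radial transport for approximate IM inference. arXiv:2610.09956.

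\bibitem[Linnik(1968)]{linnik1968}
Linnik, Yu.~V. (1968). \emph{Statistical Problems with Nuisance Parameters}. American Mathematical Society.

\bibitem[Martin(2025a)]{martin2025efficient}
Martin, R. (2025a). An efficient Monte Carlo method for valid prior-free possibilistic statistical inference. arXiv:2501.10585.

\bibitem[Martin(2025b)]{martin2025no}
Martin, R. (2025b). No-prior Bayes reIMagined: probabilistic approximations of possibilistic inferential models. arXiv:2503.19748, version of June 2026.

\bibitem[M\"uller and \v{S}ver\'ak(2003)]{muller2003}
M\"uller, S. and V.~\v{S}ver\'ak (2003). Convex integration for Lipschitz mappings and counterexamples to regularity. \emph{Ann. of Math.} 157, 715--742.

\bibitem[Nash(1956)]{nash1956}
Nash, J. (1956). The imbedding problem for Riemannian manifolds. \emph{Ann. of Math.} 63, 20--63.

\bibitem[Prokhorov(1952)]{prokhorov1952}
Prokhorov, Yu.~V. (1952). A local theorem for densities. \emph{Dokl. Akad. Nauk SSSR} 83, 797--800.

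\bibitem[Raner(2026)]{raner2026}
Raner, M. (2026). Efficient inferential models and their fiducial connections. arXiv:2611.32930.

\bibitem[Sweeting(2001)]{sweeting2001}
Sweeting, T.~J. (2001). Coverage probability bias, objective Bayes and the likelihood principle. \emph{Biometrika} 88, 657--675.

\bibitem[Uhl(1969)]{uhl1969}
Uhl, J.~J. (1969). The range of a vector-valued measure. \emph{Proc. Amer. Math. Soc.} 23, 158--163.

\end{thebibliography}

\appendix

\section{Proof of Theorems}\label{sec:proof}

\subsection{Proof of Proposition~\ref{prop:under}}\label{app:under}

We first prove the weak inequality. If $W(z,\theta)\ge w$, then $\pi_z(\theta)\le1-\Gamma_\theta(w)\le\alpha$. Therefore
\begin{equation}\label{eq:maxprinciple}
Q_z\{W(z,\Theta)\ge w\}\le Q_z\{\pi_z(\Theta)\le\alpha\}\le\alpha .
\end{equation}
So $\rho_z(\theta^*)\le\alpha$ on the event $\{W(z,\theta^*)\ge w\}$, whose $P_{\theta^*}$-probability is $\alpha$.

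Now assume (a) and (b). By continuity, $W(z_0,\theta^*)=W(z_0,\theta')=w$, and $\pi_{z_0}<\alpha$ near $\theta'$. The set $\{\theta:W(z_0,\theta)<w,\ \pi_{z_0}(\theta)<\alpha\}$ thus has nonempty interior and positive $Q_{z_0}$-probability. The first inequality in \eqref{eq:maxprinciple} is then strict at $z_0$, so $\rho_{z_0}(\theta^*)<\alpha$.

The number $\rho_z(\theta^*)$ is the mass that $\delta_z\otimes Q_z$ gives to the closed set $\{(z',\theta):W(z',\theta)\ge W(z',\theta^*)\}$. It is upper semicontinuous in $z$ by the portmanteau theorem. Hence $\rho_z(\theta^*)<\alpha$ on an open neighborhood of $z_0$. This neighborhood meets $\{W(z,\theta^*)<w\}$ in a nonempty open set, which contributes additional positive probability. \qed

\subsection{Correction at a Single Scale}\label{app:lemmas}

From now on, Assumption~\ref{as:reg} holds, $h=n^{-1/2}$, and $m\ge3$ is a fixed integer. Let $K'$ be a compact neighborhood of $K$, and $K''$ one of $K'$, both in $\TT$. Constants $c,C$ may depend on the model, these sets, $m$ and fixed smooth test functions. They do not depend on $n$, on the scale $s$, or on the scale ratio $\Lambda$ introduced below.

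The Sobolev inequality $\sup_{K'}|g|\le C\sum_{|\beta|\le d}\int_{K''}|\partial^\beta g|$ and Assumption~\ref{as:reg}(i) give
\begin{equation}\label{eq:envelope}
\int\sup_{\theta\in K'}\Bigl|L_z(\theta)\prod_{i}\partial^{\beta_i}\ell_z(\theta)\Bigr|\,\dd z<\infty
\end{equation}
for every finite, possibly empty, list of nonzero multi-indices. This justifies differentiation under the integral sign. In particular, the usual score identities hold and $I$ is smooth.

For regular $z$, write
\[
J_z=-n^{-1}\nabla^2\ell_z(\mle),\qquad W_{z,s}(v)=s^{-2}\,W(z,\mle+shv).
\]
The first lemma selects, with a weight $\omega$, the datasets on which corrections will be made. On these the likelihood is nearly quadratic at small scales, and the MLE is evenly spread.

\begin{lemma}\label{lem:weight}
All large $n$ are admissible. There are constants $r_0>0$ and $\bar s\in(0,1]$, a compact set $K_*\subseteq K'$ containing the $4r_0\bar s$-neighborhood of $K$, and a nondecreasing function $\eta(s)\ge s$ with $\eta(0+)=0$, for which the following holds. For every admissible $n$, there is $\omega\in C_c^\infty(\cR_n)$ with $0\le\omega\le C$ such that, for $s\le\bar s$:
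\begin{enumerate}[(i)]
\item For $z\in\supp\omega$, the eigenvalues of $J_z$ lie in $[2r_0^{-2},C]$, and $W(z,\theta)\le s^2$ implies $\lVert\theta-\mle\rVert<r_0sh$. Moreover, $W_{z,s}(v)$ is within $\eta(s)$ of $v^\top J_zv$ in $C^m(\{\lVert v\rVert\le r_0\})$.
\item On $\{\mle\in K_*\}$, we have the disintegration
\[
\omega(z)L_z(\mle)\,\dd z=h^{-d}(\det J_z)^{1/2}\,\nu_x(\dd z)\,\dd x,
\]
where $\nu_x$ is a probability measure on $\{\mle=x\}\cap\supp\omega$.
\item If $x,x'\in K_*$ and $\lVert x-x'\rVert\le r_0sh$, then the laws of $J_z$ under $\nu_x$ and $\nu_{x'}$ are within $\eta(s)$ in the $1$-Wasserstein distance.
\end{enumerate}
\end{lemma}

\begin{proof}
We first treat one admissible $n$, allowing all constants to depend on it. Let $\zeta\in C_c^\infty(\cR_n)$ with $0\le\zeta\le1$. Since $\mle$ is a submersion, it maps the measure $h^d\zeta(z)(\det J_z)^{-1/2}L_z(\mle)\,\dd z$ to a measure with a smooth density $q_\zeta$. Put $S_x(z)=h\nabla\ell_z(x)$. On the fiber $\{\mle=x\}$ we have $D_z\mle=hJ_z^{-1}D_zS_x$. The coarea formula then gives
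\begin{equation}\label{eq:coarea}
q_\zeta(x)=\int_{\{\mle=x\}}\zeta(z)\,(\det J_z)^{1/2}\,\frac{L_z(x)}{\Jac S_x(z)}\,\mathrm{Area}(\dd z),
\end{equation}
where $\Jac S=\{\det(DS\,DS^\top)\}^{1/2}$. Where $q_\zeta>0$, the normalized fiber measures $\nu_x$ are weakly continuous in $x$.

By admissibility and compactness, $\zeta$ can be chosen with $q_\zeta>0$ on $K$. Let $\varphi$ be a smooth cutoff that equals $1$ near $K$ and is supported in $K'\cap\{q_\zeta>0\}$. Set
\begin{equation}\label{eq:omega}
\omega=\zeta\,\varphi(\mle)/q_\zeta(\mle).
\end{equation}
Then (ii) holds, and (iii) follows from weak continuity. On the compact set $\{(z,\theta):z\in\supp\omega,\ W\le1\}$, uniqueness and nondegeneracy of the MLE give $W\ge c\lVert\theta-\mle\rVert^2$. Together with Taylor's theorem, this proves (i). Common constants can be found for any finite set of $n$, so it remains to choose $\zeta$ for large $n$ with uniform bounds.

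We next show that the normalized score is asymptotically normal in total variation, uniformly on $K'$. Let $x_k\to x$ in $K'$, and let $Y_k$ be $k^{-1/2}$ times the score at $x_k$ of $k$ observations from $p_{x_k}$. The derivatives of $y\mapsto\nabla_\theta\log p_\theta(y)|_{\theta=x}$, taken over all $y\in\mathcal X$, span $\R^d$. Otherwise a nontrivial linear combination of the score would be constant on the connected set $\mathcal X$, contradicting $I(x)>0$. Hence there is a block of $d$ observations at which the block score is a submersion. By the inverse function theorem, there is $c>0$ such that two things hold for all $x'$ near $x$. A block from $p_{x'}$ is such a submersion point with probability at least $c$, and the law of its score dominates $c$ times the uniform law on a fixed ball.

Split the law of each block score accordingly. Given the mixture labels, and with probability tending to one, $\sqrt k\,Y_k$ is a sum of at least $ck/(2d)$ independent uniform variables on that ball and an independent remainder. Standardized sums of i.i.d.\ variables with a density and finite variance converge to the normal law in total variation \citep{prokhorov1952}. Thus $\limsup_k d_{\rm TV}(Y_k+v,Y_k)\le C\lVert v\rVert$ for every $v$. Adding an independent centered Gaussian vector with covariance $t^2$ times the identity therefore changes the law of $Y_k$ by at most $Ct+o(1)$. The perturbed law converges in total variation, by Lyapunov's central limit theorem and Scheff\'e's lemma. Letting $t\to0$ shows that $Y_k\to N(0,I(x))$ in total variation. Uniformity follows from compactness of $K'$.

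We now define the datasets to be used. Call a sample $y\in\cZ_k$ \emph{good at} $x\in K'$ if $y'\mapsto\nabla\ell_{y'}(x)$ is a submersion at $y$ and
\begin{gather*}
\lVert k^{-1}\nabla^2\ell_y(x)+I(x)\rVert<k^{-1/4},\qquad
\max_{3\le|\beta|\le m}\ \sup_{K''}\,k^{-1}|\partial^\beta\ell_y|<B_0,\\
\sup_{\lVert\vartheta-x\rVert\ge r_1}\ell_y(\vartheta)<\ell_y(x)-1 .
\end{gather*}
Here $B_0$ is a large constant. The radius $r_1$ is so small that, for large $k$, the $r_1$-ball around $x$ lies in $K''$ and the first two displayed conditions force $-k^{-1}\nabla^2\ell_y\ge\lambda>0$ on it. By Chebyshev's inequality, Assumption~\ref{as:reg} and the preceding argument, a sample from $p_x$ is good at $x$ with probability tending to one, uniformly in $x\in K'$. By the definition of $\cZ_k$, goodness is an open condition in $(y,x)$.

Split $z$ into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $\cG$ be the set of $z$ such that, for some $x$ in the interior of $K'$, both halves are good at $x$ and $S_x(z)=0$. Such a $z$ lies in $\cZ_n$, since $\cZ_k\times\cZ_l\subseteq\cZ_{k+l}$. Adding the conditions for the two halves gives $W(z,\theta)\ge\lambda n\lVert\theta-x\rVert^2$ on the $r_1$-ball and $W(z,\theta)>4$ outside it. So $x=\mle(z)$ and $\cG\subseteq\cR_n$, and $\cG$ is open by the implicit function theorem. On $\cG$, assertion (i) holds with uniform constants and with error $Csh$, because the derivatives of $W_{z,s}$ of order $3\le j\le m$ are bounded by $2B_0(sh)^{j-2}$. Also,
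\begin{equation}\label{eq:JI}
\lVert J_z-I(\mle)\rVert\le2n^{-1/4},\qquad z\in\cG .
\end{equation}

We finally bound $q_\zeta$ from below. Let $K_1$ be a compact neighborhood of $K$ in the interior of $K'$, and fix $x\in K_1$. For $i=1,2$, take a smooth function $0\le\zeta_i\le1$ of the $i$th half, compactly supported in the samples that are good at $x$, with $\E_x\zeta_i=1-o(1)$. Under $\zeta_i\,\dd P_x$, the contribution of that half to $S_x$ has a smooth, compactly supported density $f_i$. It is within $o(1)$ of the $N(0,I(x)/2)$ density in $L^1$, uniformly in $x$. So both $f_1(v)$ and $f_2(-v)$ exceed a fixed positive constant on most of the unit ball. Computing the continuous density of $S_x$ at zero in two ways gives
\[
\int_{\{S_x=0\}}\zeta_1\zeta_2\,\frac{L_z(x)}{\Jac S_x(z)}\,\mathrm{Area}(\dd z)=\int f_1(v)f_2(-v)\,\dd v\ge c .
\]
The set $\{S_x=0\}\cap\supp(\zeta_1\zeta_2)$ is a compact subset of $\cG\cap\{\mle=x\}$. By \eqref{eq:coarea}, any cutoff $\zeta\in C_c^\infty(\cG)$ that equals $1$ on it has $q_\zeta(x)\ge c$. By continuity, $q_\zeta\ge c/2$ near $x$. Cover $K_1$ by finitely many such neighborhoods, and take one cutoff $\zeta\in C_c^\infty(\cG)$ that dominates the corresponding ones. Then $q_\zeta\ge c/2$ on $K_1$, with $c$ independent of $n$.

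In particular, $n$ is admissible. Taking $\varphi$ supported in $K_1$ makes the weight \eqref{eq:omega} uniformly bounded. For each $n$, the errors in (i) and (iii) tend to zero with $s$. For large $n$, they are at most $C(s+n^{-1/4})$ by \eqref{eq:JI}. Their supremum over $n$ therefore tends to zero with $s$, which provides $\eta$.
\end{proof}

When $Z$ is good at $\theta$ and $S_\theta$ is bounded, Taylor's theorem gives $W(Z,\theta)=S_\theta^\top I(\theta)^{-1}S_\theta+o(1)$. The proof above therefore also yields Wilks' theorem in the uniform form
\begin{equation}\label{eq:wilks}
\sup_{\theta\in K'}\sup_w|\Gamma_\theta(w)-\Gamma(w)|\to0 .
\end{equation}

For $s\le\bar s$, let $K[s]$ be the closed $2r_0sh$-neighborhood of $K$. We measure errors at scale $s$ by
\[
\lVert f\rVert_s=\max_{|\beta|\le m}\ (sh)^{|\beta|}\sup_{K[s]}|\partial^\beta f| ,
\]
which is nondecreasing in $s$. The next lemma converts a small uniform error into a small error in this norm.

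\begin{lemma}\label{lem:interp}
Let $\Phi(z,w)$ be measurable and $C^k$ in $w\ge0$, with $|\partial_w^j\Phi|\le CB^j$ for $0\le j\le k$ and some $B\ge1$. Then $f(\theta)=\E_\theta\Phi\{Z,W(Z,\theta)\}$ is $C^k$. If $k=m+1$ and $|f|\le\delta$ on $K'$, then $\lVert f\rVert_{\bar s}\le CB^m\delta^{1/(m+1)}$.
\end{lemma}

\begin{proof}
Note that $\nabla_\theta W=-2\nabla\ell_z$. Hence $\partial_\theta^\beta[\Phi(z,W)L_z]$ is a linear combination of terms $\partial_w^j\Phi\cdot L_z\prod_i\partial^{\beta_i}\ell_z$ with $j\le|\beta|$, $\beta_i\ne0$ and $\sum_i\beta_i=\beta$. By \eqref{eq:envelope}, $f$ is $C^k$. The moments of $h^{|\beta_i|}\partial^{\beta_i}\ell_Z(\theta)$ under $P_\theta$ are bounded uniformly in $n$ and $\theta\in K'$. This follows from Rosenthal's inequality when $|\beta_i|=1$, and from Minkowski's otherwise. So $h^{|\beta|}|\partial^\beta f|\le CB^{|\beta|}$ on $K'$. For $\theta\in K[\bar s]$, apply the interpolation inequality
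\[
\lVert g\rVert_{C^m}\le C\lVert g\rVert_\infty^{1/(m+1)}\lVert g\rVert_{C^{m+1}}^{m/(m+1)}
\]
to $g(v)=f(\theta+hv/B)$ on the fixed ball $\lVert v\rVert\le r_0\bar s$.
\end{proof}

For a measurable $\Phi(z,y)$ that is $C^m$ in $y\ge0$ and vanishes for $y\ge1$, define
\[
\cA_s\Phi(\theta)=s^{-d}\,\E_\theta\bigl[\omega(Z)\,\Phi\{Z,W(Z,\theta)/s^2\}\bigr].
\]
For a smooth $\chi$ on $[0,\infty)$ that vanishes on $[1,\infty)$, put $\kappa_i(\chi)=\int_{\R^d}\chi(\lVert v\rVert^2)\lVert v\rVert^{2i}\,\dd v$. Distinct powers are linearly independent on any interval. So finitely many of the $\kappa_i(\chi)$ can be prescribed freely, even with $\chi\in C_c^\infty(1/4,1)$. The following lemma makes precise the convolution described in Section~\ref{sec:approach}.

\begin{lemma}\label{lem:step}
Let $n$ be admissible and $s\le\bar s$.
\begin{enumerate}[(i)]
\item $\lVert\cA_s\Phi\rVert_s\le C\sup_z\lVert\Phi(z,\cdot)\rVert_{C^m}$.
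\item $\lVert\cA_s\chi-\kappa_0(\chi)\rVert_s\le C\eta(s)$.
\item If $\kappa_i(\chi)=0$ for $1\le i<m/2$, and $2\le\Lambda\le\bar s/s$, then for every $f\in C^m$,
\[
\bigl\lVert\cA_s[f(\mle)\chi]-\kappa_0(\chi)f\bigr\rVert_s\le C\{\Lambda^{-m}+\eta(s)\}\,\lVert f\rVert_{\Lambda s}.
\]
The left side is unchanged if $f(\mle)$ is multiplied by a function of $\mle$ that equals $1$ on a neighborhood of $K[3s/2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\theta_0\in K[s]$. We have $L_z(\theta)=L_z(\mle)e^{-W(z,\theta)/2}$. For $\theta$ near $\theta_0$, Lemma~\ref{lem:weight}(i)--(ii) then give
\[
\cA_s\Phi(\theta)=(sh)^{-d}\iint k_z\Bigl(\frac{\theta-x}{sh}\Bigr)\nu_x(\dd z)\,\dd x,
\]
where $k_z(v)=(\det J_z)^{1/2}\,\Phi\{z,W_{z,s}(v)\}\,e^{-s^2W_{z,s}(v)/2}$ is supported in $\lVert v\rVert<r_0$. Differentiating the kernel,
\begin{equation}\label{eq:kernel}
(sh)^{|\beta|}\partial^\beta\cA_s\Phi(\theta_0)=\int_{\lVert v\rVert\le r_0}\int\partial^\beta k_z(v)\,\nu_{\theta_0-shv}(\dd z)\,\dd v .
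\end{equation}
Since $W_{z,s}$ is bounded in $C^m$, this proves (i). It also shows that only datasets with $\mle\in K[3s/2]$ contribute.

Now let $\Phi=f(\mle)\chi$, and define
\[
k^{J}(v)=(\det J)^{1/2}\chi(v^\top Jv),\qquad \bar k=\int k^{J_z}\,\nu_{\theta_0}(\dd z).
\]
By Lemma~\ref{lem:weight}(i), $k_z$ is within $C\eta(s)|f(\mle)|$ of $f(\mle)k^{J_z}$ in $C^m$. The map $J\mapsto k^J$ is Lipschitz into $C^m$ on the relevant compact set of matrices. So Lemma~\ref{lem:weight}(iii) lets us replace $\nu_{\theta_0-shv}$ by $\nu_{\theta_0}$ when averaging $k^{J_z}$. Up to an error $C\eta(s)\sup_{K[3s/2]}|f|$, the right side of \eqref{eq:kernel} equals
\begin{equation}\label{eq:conv}
\int f(\theta_0-shv)\,\partial^\beta\bar k(v)\,\dd v=(sh)^{|\beta|}\int\partial^\beta f(\theta_0-shv)\,\bar k(v)\,\dd v .
\end{equation}
Each $k^J$ has integral $\kappa_0(\chi)$, so the choice $f=1$ proves (ii).

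Under the hypothesis of (iii), the moments of $k^J$ of orders $1,\dots,m-1$ vanish. This follows by symmetry for odd orders, and by a linear change of variables for even orders. The same is then true of $\bar k$. Expanding $\partial^\beta f$ to order $m-|\beta|$ shows that \eqref{eq:conv} differs from $\kappa_0(\chi)(sh)^{|\beta|}\partial^\beta f(\theta_0)$ by at most
\[
C(sh)^m\max_{|\beta'|=m}\sup_{K[\Lambda s]}|\partial^{\beta'}f|\le C\Lambda^{-m}\lVert f\rVert_{\Lambda s}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Take $m=d+3$ and an admissible $n$. Let $\cF$ be the $\sigma$-field generated by the variables $R(Z,\theta)$, $\theta\in\TT$, and, in part (ii), by the radial law $G^0$ of $Q^0$. It is nonatomic, because the score is $\cF$-measurable and has no atoms. For the same reason, $W(Z,\theta)>0$ almost surely.

Fix $\theta_0\in K$ and replace $\omega$ by a version of $\E_{\theta_0}(\omega\mid\cF)$ with the same bounds. All likelihood ratios are $\cF$-measurable, so $\cA_s\Phi$ is unchanged for $\cF$-measurable $\Phi$. Lemma~\ref{lem:step} thus still applies to such $\Phi$. Everything constructed below is $\cF$-measurable in $z$, which gives the assertions about dependence on $R(z,\cdot)$.

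\paragraph{Randomized rules.} We first relax the problem. A \emph{rule} is a function $F(z,w,p)$, defined for $w\ge0$ and $p\in[0,1]$, with three properties. It is nondecreasing in $p$, with $F=0$ at $p=0$ and $F=1$ at $p=1$. It is nonincreasing in $w$. The derivatives $\partial_w^j\partial_pF$, $0\le j\le m$, are continuous in $(w,p)$ and bounded. We regard $F(z,w,\cdot)$ as the distribution function of a random substitute for $G(z,w)$. Its error is
\[
e_F(\theta,p)=\E_\theta\bigl[\partial_pF\{Z,W(Z,\theta),p\}\bigr]-1,\qquad\lVert e_F\rVert_s=\sup_p\lVert e_F(\cdot,p)\rVert_s .
\]
The error is affine in $F$, and $\int_0^1e_F(\theta,p)\,\dd p=0$.

We need one strictly monotone rule to absorb the corrections. Let $\psi:[0,\infty)\to[0,1]$ be smooth and nonincreasing, with $\psi=0$ on $[1,\infty)$ and $\psi'=-1$ on $[0,1/4]$. For $\sigma\le\bar s$, define
\[
V(z,w,p)=p+c_0\,p(1-p)\bigl\{\omega(z)\psi(w/\sigma^2)-\kappa_0(\psi)\sigma^d\bigr\}.
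\]
For a small constant $c_0>0$, this is a rule. It satisfies
\begin{equation}\label{eq:reserve}
\partial_pV\ge\frac12,\qquad
-\partial_wV=\frac{c_0\,\omega\,p(1-p)}{\sigma^2}\ \text{ for }w\le\frac{\sigma^2}4,\qquad
\lVert e_V\rVert_\sigma\le C\sigma^d\eta(\sigma),
\end{equation}
where the last bound is Lemma~\ref{lem:step}(ii).

We also need a way to cut a distribution into narrow slices. Let $\varsigma$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. For an integer $N\ge2$, $i=0,\dots,N$ and $y\in[0,1]$, set
\[
b_i(y)=\varsigma(Ny-i+1)-\varsigma(Ny-i),\qquad\lambda_i=\int_0^1b_i,\qquad \mathsf B_i(y)=\lambda_i^{-1}\int_0^yb_i .
\]
The $b_i$ are nonnegative and sum to one, $b_i$ vanishes unless $|y-i/N|\le1/N$, and $\lambda_i\ge1/(3N)$. Each $\mathsf B_i$ is a smooth distribution function, and
\begin{equation}\label{eq:slices}
\sum_i\lambda_i\mathsf B_i(y)=y .
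\end{equation}

\paragraph{The induction.} Let $0<\epsilon_0\le1/2$ and $\Lambda\ge2$, and set
\[
s_k=\sigma\Lambda^{-k},\qquad\epsilon_k=2^{-k}\epsilon_0,\qquad\gamma_k=c_1\epsilon_k\,s_{k+1}^{d+2}/\sigma^2 .
\]
We will choose $c_1$, $\Lambda$ and $\sigma$ in this order, independently of $n$ and $\epsilon_0$. We construct rules $H_k$ such that
\begin{equation}\label{eq:induction}
F_k=(1-\epsilon_k)H_k+\epsilon_kV\qquad\text{satisfies}\qquad\lVert e_{F_k}\rVert_{s_k}\le\gamma_k .
\end{equation}
Each $H_k(z,w,\cdot)$ will be carried by a closed interval $I_k(z,w)$. By \eqref{eq:reserve}, $\epsilon_0\lVert e_V\rVert_\sigma\le\gamma_0/2$ once $\sigma$ is small. Thus \eqref{eq:induction} holds for $k=0$ whenever
\begin{equation}\label{eq:start}
\lVert e_{H_0}\rVert_\sigma\le c_2\epsilon_0,\qquad c_2=\tfrac12c_1\sigma^d\Lambda^{-d-2}.
\end{equation}
We choose $H_0$ at the end of the proof.

Suppose that \eqref{eq:induction} holds for $k$, and write $s=s_{k+1}$ and $e=e_{F_k}$. We first reduce the error. Fix $\chi\in C_c^\infty(1/4,1)$ with $\kappa_0(\chi)=1$ and $\kappa_i(\chi)=0$ for $1\le i<m/2$, and put
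\[
D(z,w,p)=-s^{-d}\,\omega(z)\,\chi(w/s^2)\,\II\{\mle\in K[2s]\}\int_0^pe(\mle,p')\,\dd p' .
\]
Because $e$ integrates to zero in $p$, the last integral is at most $2p(1-p)\gamma_k$ in absolute value. Hence
\[
|\partial_pD|\le Cc_1\epsilon_k,\qquad|\partial_wD|\le Cc_1\epsilon_k\,\omega\,p(1-p)/\sigma^2 .
\]
Also, $D=0$ when $p\in\{0,1\}$ or $w\ge\sigma^2/4$. Comparing with \eqref{eq:reserve}, we can fix $c_1$ so that $V'=V+D/\epsilon_{k+1}$ is a rule with $\partial_pV'\ge1/4$. Then
\[
\widetilde H=\frac{(1-\epsilon_k)H_k+\epsilon_{k+1}V'}{1-\epsilon_{k+1}}
\]
is a rule, and $(1-\epsilon_{k+1})\widetilde H+\epsilon_{k+1}V=F_k+D$. The error of $F_k+D$ at $p$ is $e(\cdot,p)-\cA_s[e(\mle,p)\chi]$. Lemma~\ref{lem:step}(iii) gives
\begin{equation}\label{eq:contract}
\lVert e_{F_k+D}\rVert_s\le C\{\Lambda^{-d-3}+\eta(\sigma)\}\gamma_k\le\tfrac14\Lambda^{-d-2}\gamma_k=\tfrac12\gamma_{k+1},
\end{equation}
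if we take $\Lambda$ large and then $\sigma$ small.

We next reduce the randomization. Take $N\ge16/\epsilon_k^2$. Each $\mathsf B_i\circ\widetilde H$ is a rule, and $\sum_i\lambda_i\,\mathsf B_i\circ\widetilde H=\widetilde H$ by \eqref{eq:slices}. We let the data choose the slice. Let $Y_i(z)$ be the list consisting of the two functions
\[
(\theta,p)\mapsto\frac{L_z(\theta)}{L_z(\theta_0)},\qquad
(\theta,p)\mapsto\frac{L_z(\theta)}{L_z(\theta_0)}\,\partial_p(\mathsf B_i\circ\widetilde H)\{z,W(z,\theta),p\},
\]
and their $\theta$-derivatives up to order $m$. It is an $\cF$-measurable element of a finite power of the separable Banach space $C(K'\times[0,1])$. By \eqref{eq:envelope}, it is Bochner integrable under $P_{\theta_0}$.

Approximate all the $Y_i$ in $L^1$ by simple functions on a common finite $\cF$-partition. Since $\cF$ is nonatomic, each cell can be divided in the proportions $\lambda_0,\dots,\lambda_N$. This defines an index $i(z)$. The quantity
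\begin{equation}\label{eq:lyapunov}
\sum_i\bigl\lVert\E_{\theta_0}\bigl[(\II\{i(Z)=i\}-\lambda_i)\,Y_i\bigr]\bigr\rVert
\end{equation}
vanishes for the simple approximations, so it can be made as small as we wish. Set
\[
H_{k+1}=\mathsf B_{i(z)}\circ\widetilde H,\qquad I_{k+1}(z,w)=\bigl\{p:|\widetilde H(z,w,p)-i(z)/N|\le1/N\bigr\}.
\]
If \eqref{eq:lyapunov} is small enough, then $\lVert e_{H_{k+1}}-e_{\widetilde H}\rVert_s\le\gamma_{k+1}/2$. With \eqref{eq:contract}, this proves \eqref{eq:induction} for $k+1$.

Let $E_k$ be the event that the interval $[\{i(Z)-1\}/N,\{i(Z)+1\}/N]$ is not contained in $(\epsilon_k,1-\epsilon_k)$. The indices concerned have total weight $\sum\lambda_i\le2\epsilon_k+4/N<3\epsilon_k$. Using the first function in $Y_i$, we can also arrange that
\begin{equation}\label{eq:exception}
\sup_{\theta\in K}P_\theta(E_k)\le3\epsilon_k .
\end{equation}

\paragraph{Passing to the limit.} We now show that the intervals shrink to a nonrandom radial law. The weight of $V'$ in $\widetilde H$ lies between $\epsilon_{k+1}$ and $\epsilon_k$. Hence $\partial_p\widetilde H\ge\epsilon_k/8$, and $I_{k+1}(z,w)$ is an interval of length at most $16/(N\epsilon_k)\le\epsilon_k$. Its endpoints are continuous and nondecreasing in $w$. If $p\notin I_k(z,w)$, then $H_k(z,w,p)\in\{0,1\}$, so $\widetilde H(z,w,p)\notin(\epsilon_k,1-\epsilon_k)$. Therefore
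\begin{equation}\label{eq:nested}
I_{k+1}(z,w)\subseteq I_k(z,w)\quad\text{for all }w\ge0,\qquad\text{unless }z\in E_k .
\end{equation}
By \eqref{eq:exception} and the Borel--Cantelli lemma, almost every $z$ lies in only finitely many $E_k$. For such $z$, the intervals shrink uniformly in $w$ to a point $G(z,w)$, which is continuous and nondecreasing in $w$. On the remaining null set, put $G=\Gamma$.

Fix any $\theta\in K$. Given $Z\sim P_\theta$, draw $\xi_k$ from $F_k\{Z,W(Z,\theta),\cdot\}$. With probability at least $1-\epsilon_k$, the draw lies in $I_k\{Z,W(Z,\theta)\}$. So $\xi_k\to G\{Z,W(Z,\theta)\}$ in probability. On the other hand, $\xi_k$ has density $1+e_{F_k}(\theta,\cdot)$, which tends to $1$ uniformly by \eqref{eq:induction}. Thus
\[
G\{Z,W(Z,\theta)\}\sim\Unif(0,1)\quad\text{under }P_\theta,\qquad\text{for every }\theta\in K .
\]
To make $G$ tend to $1$, replace it by $\max\{G,\min(1,w-w_z)\}$, where $w_z=\max_{\theta\in K}W(z,\theta)$. This changes nothing for $w\le w_z$. By \eqref{eq:rhoG}, the sampler \eqref{eq:ray} is exactly calibrated on $K$. Moreover, \eqref{eq:exception} and \eqref{eq:nested} give
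\begin{equation}\label{eq:close}
\inf_{\theta\in K}P_\theta\bigl\{G(Z,w)\in I_0(Z,w)\text{ for all }w\le w_Z\bigr\}\ge1-6\epsilon_0 .
\end{equation}

\paragraph{The initial rule.} We finally choose $H_0$. The rule $H_0(z,w,p)=p$, with $I_0=[0,1]$, has zero error and satisfies \eqref{eq:start}. This proves (i).

For (ii), we may assume that $\delta>0$, since otherwise $G^0$ itself can be used. For an integer $N\ge2$, take $\epsilon_0=1/N$ and
\begin{align*}
H_0(z,w,p)&=\sum_{i=0}^Nb_i\{G^0(z,w)\}\,\mathsf B_i(p)\\
&=\mathsf B_0(p)+\sum_{i=0}^{N-1}\varsigma\{NG^0(z,w)-i\}\,\{\mathsf B_{i+1}(p)-\mathsf B_i(p)\}.
\end{align*}
The densities $b_i/\lambda_i$ increase with $i$ in the likelihood ratio order, so $\mathsf B_{i+1}\le \mathsf B_i$ and $H_0$ is nonincreasing in $w$. Each $b_i$ is constant on $[0,1/(3N)]$. By $B$-smoothness and the chain rule, $b_i\circ G^0$ is therefore $C^{m+1}$ in $w$, with $j$th derivative bounded by $C(BN^3)^j$. So $H_0$ is a rule, and it is carried by $I_0=\{p:|p-G^0(z,w)|\le2/N\}$.

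Put $f_i(\theta)=\E_\theta\, b_i[G^0\{Z,W(Z,\theta)\}]-\lambda_i$. Since $b_i$ has total variation at most $2$, integration by parts and \eqref{eq:rhoG} give $|f_i|\le2\delta$ on $K'$. By \eqref{eq:slices}, $e_{H_0}=\sum_if_i\,\mathsf B_i'$, and we have $\sum_i\mathsf B_i'\le3N$. Lemma~\ref{lem:interp} now yields
\[
\lVert e_{H_0}\rVert_\sigma\le CN\,(BN^3)^m\,\delta^{1/(m+1)} .
\]
Note that $a=1/\{(m+1)(3m+2)\}$ and $B\ge1$. Condition \eqref{eq:start} therefore holds for $N=\lfloor c_3/(B\delta^a)\rfloor$, where $c_3$ is a small constant, provided that this $N$ is at least $2$. In that case, \eqref{eq:close} gives $\sup_K|\rho_Z-\rho_Z^0|\le2/N$ with probability at least $1-6/N$. This proves (ii) with $C=12/c_3$. If $N<2$, then $\Delta\ge1$ for this $C$, and (ii) follows from (i). \qed

\subsection{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

By \eqref{eq:rhoG} and the argument preceding \eqref{eq:rank}, it suffices to find $G$ satisfying (i), (ii) and
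\begin{equation}\label{eq:moments}
\E_\theta\bigl[G\{Z,W(Z,\theta)\}^j\bigr]=\frac1{j+1},\qquad j=1,\dots,M,\quad\theta\in K .
\end{equation}
Put $\bar d=d+2M$, and use the lemmas of Appendix~\ref{app:lemmas} with $m=(M+1)(\bar d+1)$. Constants may now depend on $M$ and $\varepsilon$.

We first replace $\Gamma$ by a law that is smooth at zero and has the same limiting moments. For $t<\varepsilon/4$, let $\Psi_t$ be a smooth distribution function on $[0,\infty)$ with positive derivative, proportional to $w$ near zero and equal to $\Gamma$ on $[t,\infty)$. Then $\int\Psi_t^j\,\dd\Gamma$ is within $\Gamma(t)$ of $1/(j+1)$. Choose $\phi_1,\dots,\phi_M\in C_c^\infty(\varepsilon/4,\varepsilon/2)$ with $\int j\Gamma^{j-1}\phi_l\,\dd\Gamma=\II\{j=l\}$. For small $t$, the inverse function theorem provides small coefficients $a_l$ such that $\Psi=\Psi_t+\sum_la_l\phi_l$ satisfies
\[
\Psi'>0,\qquad\int\Psi^j\,\dd\Gamma=\frac1{j+1},\quad j=1,\dots,M .
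\]
We have $\Psi(w)=bw$ near zero for some $b>0$, and $\Psi=\Gamma$ on $[\varepsilon/2,\infty)$.

Start from $G_0(z,w)=\Psi\{w/c_n(z)\}$. Let $\delta_n=\sup_z|c_n(z)-1|$, which we may assume to be at most $1/2$. For the iterates $G_k$ defined below, write
\[
e_{k,j}(\theta)=\E_\theta\bigl[G_k\{Z,W(Z,\theta)\}^j\bigr]-\frac1{j+1}.
\]
By \eqref{eq:wilks}, $e_{0,j}\to0$ uniformly on $K'$. Lemma~\ref{lem:interp} then gives
\begin{equation}\label{eq:initial}
\max_j\lVert e_{0,j}\rVert_{\bar s}\to0\qquad\text{as }n\to\infty .
\end{equation}

We next define the corrections. Let $s_k=\sigma\Lambda^{-k}$ with $\Lambda\ge2$, and let $\tau=\Lambda^{\bar d+1}$. We take $\sigma\le\bar s$ so small that $\sigma^2\le\varepsilon$ and $\Psi(w)=bw$ on $[0,2\sigma^2]$. Choose $\chi_1,\dots,\chi_M\in C_c^\infty(1/4,1)$ with
\[
\kappa_i(\chi_l)=l^{-1}\,\II\{i=l-1\},\qquad0\le i\le M+m .
\]
Given $G_k$, write $s=s_{k+1}$ and $g=bs^2$, and define the normalized errors and their weighted size by
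\[
f_l=\frac{e_{k,l}}{s^dg^l},\qquad A_k=\max_{l\le M}\tau^l\lVert f_l\rVert_{s_k}.
\]
Let $0\le\varphi_k\le1$ be a smooth cutoff that equals $1$ near $K[3s/2]$ and is supported in $K[2s]$. Set
\begin{gather*}
\Phi(z,y)=\varphi_k(\mle)\sum_{l=1}^Mf_l(\mle)\,\chi_l(y),\\
G_{k+1}(z,w)=G_k(z,w)-g\,\omega(z)\,\Phi(z,w/s^2).
\end{gather*}
By induction and Lemma~\ref{lem:interp}, each $e_{k,l}$ is $C^\infty$. Each $G_k$ is then $C^\infty$, with bounded $w$-derivatives of every order. The correction is supported in the shell $s^2/4<w<s^2$, and the shells for different $k$ are disjoint.

We now show that $A_k$ contracts. On the current shell, with $y=w/s^2$, we have $G_k=G_0=gy/c_n$. Also, $\lVert\Phi(z,\cdot)\rVert_{C^m}\le CA_k$. If $A_k\le1$, the binomial theorem gives
\[
g^{-j}\bigl(G_{k+1}^j-G_k^j\bigr)=\omega\,\{-jy^{j-1}\Phi+\Xi_j\},\qquad
\sup_z\lVert\Xi_j(z,\cdot)\rVert_{C^m}\le C(\delta_n+A_k)A_k,
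\]
where $\Xi_j$ is supported in $1/4<y<1$. Taking expectations, on a neighborhood of $K[s]$,
\begin{equation}\label{eq:update}
\frac{e_{k+1,j}}{s^dg^j}=f_j-\sum_{l=1}^M\cA_s\bigl[\varphi_k(\mle)f_l(\mle)\,jy^{j-1}\chi_l\bigr]+\cA_s\Xi_j .
\end{equation}
Note that $\kappa_i(jy^{j-1}\chi_l)=j\,\kappa_{i+j-1}(\chi_l)$. For $l\le j$ and $0\le i<m/2$, this is $1$ if $l=j$ and $i=0$, and it is zero otherwise. By Lemma~\ref{lem:step}(iii), the terms with $l\le j$ cancel $f_j$ up to an error $C\{\Lambda^{-m}+\eta(\sigma)\}A_k$. By Lemma~\ref{lem:step}(i), the terms with $l>j$ have norm at most $C\tau^{-j-1}A_k$, and the last term has norm at most $C(\delta_n+A_k)A_k$.

To obtain $A_{k+1}$, we multiply the $\lVert\cdot\rVert_s$-norm of \eqref{eq:update} by $\Lambda^{d+2j}\tau^j$ and maximize over $j$. Since $\Lambda^{\bar d}/\tau=1/\Lambda$ and $\Lambda^{\bar d}\tau^M=\Lambda^{m-1}$,
\[
A_{k+1}\le C\Bigl[\frac2\Lambda+\Lambda^m\{\eta(\sigma)+\delta_n+A_k\}\Bigr]A_k .
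\]
Choose $\Lambda$ large and then $\sigma$ small. With these fixed, $\delta_n\to0$, and $A_0\to0$ by \eqref{eq:initial}. For all large $n$, induction therefore gives $A_{k+1}\le A_k/2$ for every $k$.

Finally, let $G=\lim_kG_k$. Only finitely many shells meet any compact subset of $(0,\infty)$, so $G$ is $C^\infty$ on $\cZ_n\times(0,\infty)$. On the $k$th shell,
\[
\partial_wG=b\,(1/c_n-\omega\,\partial_y\Phi)\ge b\,(2/3-CA_0)>0
\]
for large $n$. Off the shells, $G=G_0$. This proves (i) and (ii). Since $\sup_K|e_{k,j}|\le s^dg^jA_k\to0$, bounded convergence gives \eqref{eq:moments}, and hence (iii). \qed

\end{document}
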